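# Three Strikes and You're Out! Why does RoPE lose track of a token?

Claude

*Autonomous unpublished manuscript*

## Abstract

Barbero et al. (2025) proved that an attention head with a single frequency of Rotary Positional Encoding (RoPE) cannot stay focused on a target token under every rearrangement of a long sequence. Their argument combines the density of irrational rotations with a case analysis on the signs of the activations. We give a proof that needs neither. We place the target next to any other token and try this pair at three fixed locations. A non-negative combination of the target's three leads over its neighbour equals zero, so the target cannot be ahead all three times. The resulting context length is explicit, independent of the weights, and optimal up to an additive constant. The same identity handles any number of frequencies and shows that, over long contexts, the worst-case attention on the target is asymptotically no better than uniform.

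## 1 Introduction

RoPE (Su et al., 2024) informs a Transformer about position by rotating its queries and keys. This suits a head that looks for a particular offset. It is an obstacle for a *semantic* head, which should find a particular token wherever it appears.

The main negative result of Barbero et al. (2025), their Theorem 6.1, makes this obstacle precise and motivates their $p$-RoPE encoding. It states that a head with one frequency cannot attend arbitrarily sharply to a target at every position of a long sequence. Their proof shows that at most two swaps bring the target's attention coefficient down to $1/2$ or less. It moves tokens separately and uses the density of irrational rotations to find positions where their activations have suitable signs. The choice of swaps depends on the sign of the target's activation, and then on the outcome of the first swap.

Our observation is that the argument becomes linear when the target and a competitor move *together*. The difference of their activations is then a dot product with a single rotating vector, and the individual signs no longer matter.

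**Contributions.**

- In Section 3, we derive the theorem of Barbero et al. from one three-term identity. We retain arbitrary weights, arbitrary sequences and the budget of two swaps. The proof uses no density, irrationality or case analysis.
- In Section 4, we multiply these identities to cover every head dimension, and lower the bound from $1/2$ to roughly $1/N$ for sequences of length $N$. We also show that the length in Section 3 is nearly optimal.

None of our proofs relies on a cited result.

## 2 Background

We use the model of Barbero et al. A sequence consists of embeddings $\mathbf{x}_{bos},\mathbf{x}_1,\dots,\mathbf{x}_N\in\mathbb{R}^d$, with the `BOS` token at position $0$. A head forms queries $\mathbf{q}_i=\mathbf{W}_Q\mathbf{x}_i$ and keys $\mathbf{k}_j=\mathbf{W}_K\mathbf{x}_j$. It converts real *activations* $\mathbf{a}_{i,j}$ into causal *attention coefficients*

$$
\alpha_{i,j}=\frac{\exp(\mathbf{a}_{i,j})}{\sum_{\ell=0}^{i}\exp(\mathbf{a}_{i,\ell})},\qquad 0\le j\le i .
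$$

One token, initially at position $n\in\{1,\dots,N\}$, is the *target*. A *swap* exchanges two tokens other than `BOS`. Each token carries its query and key with it when it moves.

### 2.1 RoPE

For even $d$ and frequencies $g_1,\dots,g_{d/2}$, RoPE sets

$$
\mathbf{a}_{i,j}=\mathbf{q}_i^\top\mathbf{R}^{j-i}\mathbf{k}_j,\qquad
\mathbf{R}=\bigoplus_{k=1}^{d/2}\rho(g_k),\qquad
\rho(g)=\begin{bmatrix}\cos g&-\sin g\\ \sin g&\cos g\end{bmatrix}.
$$

The standard choice is $g_k=\theta^{-2(k-1)/d}$, so that $g_1=1$. Setting all frequencies to zero gives No Positional Encoding (NoPE), and setting only the slowest ones to zero gives $p$-RoPE.

We state our negative results for frequencies in $(0,\pi]$. This covers every non-trivial rotation: its angle is congruent modulo $2\pi$ to $\pm g$ for some $g\in(0,\pi]$, and identity (1) below is unaffected by the sign.

### 2.2 Related works

The closest work is Barbero et al. (2025), to whom we owe both the theorem and the idea of testing a head by swapping tokens. Urrutia et al. (2025) use permutations to define positional and symbolic heads and prove a trade-off between the two. Liu (2026) bounds the RoPE base in terms of the context length. X. Wu et al. (2026) single out the half-wavelength $\pi/g$ as the useful range of a frequency, a scale that also appears in our bounds.

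Y. Wu et al. (2026) study the difference between the scores of two keys as a function of distance, as we do. They evaluate both keys at the same distance and estimate how often their order reverses, using moment bounds and calibration conditions. We need only one failure, in an actual rearrangement of the input, and an exact identity suffices for this.

The algebra we use is classical. A real polynomial without positive roots divides a non-zero polynomial with non-negative coefficients. This fact goes back to Poincaré and Meissner; see Motzkin & Straus (1969) and Kepka & Korbelář (2012). Our identities are explicit instances of it. Likewise, the sign statement behind Section 4 is a discrete counterpart of a theorem of Kozma & Oravecz (2006), who bound the gaps between zeros of a trigonometric polynomial by a sum of reciprocal frequencies. Our contribution is the reduction of the attention problem to this algebra.

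## 3 Why does a single frequency lose focus?

In this section, we give Theorem 6.1 of Barbero et al. with explicit quantifiers and an explicit length.

**Theorem 3.1 (Three positions suffice).** *Let $d=2$, let the frequency be $g\in(0,\pi]$, and put $m=\lceil\pi/(2g)\rceil$. Take any head, any sequence, any query position $i$ with $2m+3\le i\le N$, and a target at any position $n\ne i$. Then at most two swaps, neither involving position $i$, bring the target to a position $p\in\{1,m+1,2m+1\}$ at which $\alpha_{i,p}<1/2$.*

Thus, once $N\ge 2m+3$, no choice of weights keeps the target's coefficient above $1-\epsilon$ in every arrangement, for any $\epsilon\le1/2$. This is the conclusion of Barbero et al. For the standard frequency $g_1=1$, it holds from $N=7$ onwards, and the failure occurs at position $1$, $3$ or $5$.

The reason is the identity

$$
\mathbf{I}+c\,\mathbf{R}^{m}+\mathbf{R}^{2m}=\mathbf{0},\qquad c=-2\cos(mg)\ge0. \tag{1}
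$$

Geometrically, a vector and its rotations by $mg$ and $2mg$ never lie in a common open half-plane through the origin. No query can therefore have a positive dot product with all three. We apply this to the difference between the rotated keys of the target and its neighbour. The full proof is in the Appendix (Section A.1), and Section B.1 explains the quantifiers.

> **Section summary:** *Move the target and any neighbour together through three fixed locations. At one of them, the neighbour receives at least as much attention as the target.*

## 4 Do more frequencies help?

Barbero et al. treat only $d=2$. With several frequencies, one might hope that some channels stay aligned whenever the others fail. This can delay the failure but cannot prevent it. Each frequency has its own identity (1), and the product of the corresponding polynomials still has non-negative coefficients.

We can also move a whole block of tokens in place of a pair, and compare the target with the block's average. Alternatively, since only relative positions matter, we can leave the block where it is and move the query.

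**Theorem 4.1 (Worst-case attention is at most nearly uniform).** *Let $d$ be even, let $g_1,\dots,g_{d/2}\in(0,\pi]$, and put $D=2\sum_k\lceil\pi/(2g_k)\rceil$. Take any head and any sequence with a target at position $n$.*

*(a) If $D+3\le i\le N$ and $n\ne i$, some rearrangement fixing positions $0$ and $i$ brings the target to a position $p<i$ with $\alpha_{i,p}<1/(i-D-1)$.*

*(b) If $n<N-D$, then after at most one swap among the last $D+1$ positions, some $i>n$ has $\alpha_{i,n}<1/(N-D)$.*

In particular, the threshold $1-\epsilon$ eventually fails for *every* $\epsilon\in(0,1)$. A head with zero weights gives the target $1/(i+1)$, so the bound in (a) is asymptotically optimal.

We next show that a length of about $\pi/g$ is necessary.

**Proposition 4.2 (Focus survives for half a turn).** *Let $N\ge2$ and suppose that some frequency $g\ge0$ satisfies $(N-2)g<\pi$. For every $\epsilon>0$, there are a head and a sequence such that the last token gives the target a coefficient above $1-\epsilon$ under every rearrangement of positions $1,\dots,N-1$.*

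Both proofs are in the Appendix (Section A.2). For $d=2$, robust attention from the last token is therefore possible when $N<\pi/g+2$ and impossible when $N\ge\pi/g+5$. Taking $g=0$ recovers the point made by Barbero et al. in favour of $p$-RoPE: an unrotated chunk permits sharp semantic attention at any prescribed length.

> **Section summary:** *If every chunk rotates, then over long contexts no head can guarantee its target much more than a uniform share of attention. One unrotated chunk removes the obstruction.*

## 5 Conclusion

We traced RoPE's loss of semantic focus to a non-negative linear relation among three powers of a rotation. This gives a short proof of the theorem of Barbero et al., with a nearly optimal length, and shows that irrationality plays no part in it. Products of these relations extend the theorem to every head dimension.

## A Proofs

### A.1 A single frequency

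**Theorem 3.1.** *Let $d=2$, $g\in(0,\pi]$ and $m=\lceil\pi/(2g)\rceil$. For any head and sequence, any $2m+3\le i\le N$ and any target position $n\ne i$, at most two swaps avoiding position $i$ bring the target to some $p\in\{1,m+1,2m+1\}$ with $\alpha_{i,p}<1/2$.*

*Proof.* Since $\pi/2\le mg<\pi/2+g\le3\pi/2$, the number $c=-2\cos(mg)$ is non-negative. Multiplying $\mathbf{R}^{-m}+\mathbf{R}^{m}=2\cos(mg)\,\mathbf{I}$ by $\mathbf{R}^m$ gives (1).

Let $\mathbf{k}$ be the target's key. Choose any token at a position outside $\{0,n,i\}$, and let $\mathbf{k}'$ be its key. For each $p\in\{1,m+1,2m+1\}$, start from the given sequence, swap the target into position $p$, and then swap the chosen token into position $p+1$. As $p+1<i$, the query $\mathbf{q}_i$ is unchanged. The target's lead in this arrangement is

$$
\Delta_p=\mathbf{a}_{i,p}-\mathbf{a}_{i,p+1}=\mathbf{q}_i^\top\mathbf{R}^{p-i}(\mathbf{k}-\mathbf{R}\mathbf{k}').
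$$

By (1), $\Delta_1+c\,\Delta_{m+1}+\Delta_{2m+1}=0$, so some $\Delta_p\le0$. In that arrangement,

$$
2\alpha_{i,p}\le\alpha_{i,p}+\alpha_{i,p+1}\le1-\alpha_{i,0}<1. \qquad\blacksquare
$$

### A.2 Several frequencies

**Theorem 4.1.** *Let all $g_k\in(0,\pi]$ and $D=2\sum_k\lceil\pi/(2g_k)\rceil$. (a) If $D+3\le i\le N$ and $n\neq i$, a rearrangement fixing $0$ and $i$ puts the target at some $p<i$ with $\alpha_{i,p}<1/(i-D-1)$. (b) If $n<N-D$, at most one swap among the last $D+1$ positions gives $\alpha_{i,n}<1/(N-D)$ for some $i>n$.*

*Proof.* Put $m_k=\lceil\pi/(2g_k)\rceil$ and

$$
P(z)=\prod_{k=1}^{d/2}\left(1-2\cos(m_kg_k)\,z^{m_k}+z^{2m_k}\right)=\sum_{s=0}^{D}w_sz^s .
$$

Every factor has non-negative coefficients, so all $w_s\ge0$, and $w_0=1$. By (1), the $k$-th factor vanishes at the block $\rho(g_k)$. Hence $P(\mathbf{R})=\mathbf{0}$. For any vectors $\mathbf{q},\mathbf{v}$, we get $\sum_s w_s\,\mathbf{q}^\top\mathbf{R}^s\mathbf{v}=0$, and therefore

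$$
\mathbf{q}^\top\mathbf{R}^s\mathbf{v}\le0\quad\text{for some } s\in\{0,\dots,D\}. \tag{2}
$$

Next, let $B\subseteq\{0,\dots,i-1\}$ consist of $K\ge1$ positions, with mean activation $\mu=\frac1K\sum_{j\in B}\mathbf{a}_{i,j}$. The AM–GM inequality gives $\sum_{j\in B}\exp(\mathbf{a}_{i,j})\ge K\exp(\mu)$. The softmax denominator also contains the positive term for position $i$, so

$$
\mathbf{a}_{i,p}\le\mu\quad\Longrightarrow\quad\alpha_{i,p}<1/K. \tag{3}
$$

For (a), let $K=i-D-1$. Choose $K$ tokens from positions outside $\{0,i\}$, starting with the target, and call their keys $\mathbf{k}'_1,\dots,\mathbf{k}'_K$. For $s\in\{0,\dots,D\}$, place them in order at $B=\{s+1,\dots,s+K\}$. Since $s+K<i$, we can do this while fixing positions $0$ and $i$. Then

$$
\mathbf{a}_{i,s+1}-\mu=\mathbf{q}_i^\top\mathbf{R}^s\Big(\mathbf{R}^{1-i}\mathbf{k}'_1-\frac1K\sum_{j=1}^K\mathbf{R}^{j-i}\mathbf{k}'_j\Big).
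$$

The vector in brackets does not depend on $s$, so (2) and (3) prove (a).

For (b), let $K=N-D$ and $B=\{0,\dots,K-1\}$, which contains $n$. Let $\mathbf{q}$ be the last token's query. For $s\in\{0,\dots,D\}$, swap that token into position $i=N-s\ge K$. The tokens in $B$ stay in place, and

$$
\mathbf{a}_{i,n}-\mu=\mathbf{q}^\top\mathbf{R}^s\Big(\mathbf{R}^{n-N}\mathbf{k}_n-\frac1K\sum_{j\in B}\mathbf{R}^{j-N}\mathbf{k}_j\Big).
$$

Again (2) and (3) apply. $\blacksquare$

**Proposition 4.2.** *If $N\ge2$ and some frequency $g\ge0$ has $(N-2)g<\pi$, then for every $\epsilon>0$ some head and sequence satisfy $\alpha_{N,p}>1-\epsilon$ at the target's position $p$, under every rearrangement of positions $1,\dots,N-1$.*

*Proof.* Let $\mathbf{e}_1,\mathbf{e}_2$ be the coordinate vectors of the chunk with frequency $g$. Embed the target, at a position below $N$, as $\mathbf{e}_1$, and embed every other token as $\mathbf{e}_2$. For $\lambda>0$, choose weights with

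$$
\mathbf{W}_Q\mathbf{e}_2=\lambda\mathbf{e}_1,\qquad
\mathbf{W}_K\mathbf{e}_1=\cos(Ng/2)\,\mathbf{e}_1+\sin(Ng/2)\,\mathbf{e}_2,\qquad
\mathbf{W}_K\mathbf{e}_2=\mathbf{0}.
$$

Put $\gamma=\cos((N-2)g/2)>0$. A target at position $1\le p\le N-1$ has activation $\mathbf{a}_{N,p}=\lambda\cos((p-N/2)g)\ge\lambda\gamma$. The other $N$ activations in this row are zero. Hence $\alpha_{N,p}\ge(1+Ne^{-\lambda\gamma})^{-1}$, which exceeds $1-\epsilon$ for large $\lambda$. $\blacksquare$

## B Additional discussions

### B.1 The quantifiers in the theorem

**Rearrangements are necessary.** Barbero et al. introduce swaps in their proof, and we have moved them into the statement. Without them the claim would be false. For $d=2$, take $\mathbf{W}_Q=\lambda\mathbf{I}$, $\mathbf{W}_K=\mathbf{I}$ and $\mathbf{x}_j=b_j\mathbf{R}^{-j}\mathbf{e}_1$, where $b_n=2$ and all other $b_j=1$. Then $\mathbf{a}_{i,j}=\lambda b_ib_j$, so $\alpha_{i,n}\to1$ as $\lambda\to\infty$ for every $i\ge n$.

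**The target and the query are different tokens.** The original proof holds the query fixed while moving the target, which is our condition $n\ne i$. This excludes no target. When $N\ge2m+4$, Theorem 3.1 applies to every $n$ with $i=N$ or $i=N-1$.

**The length must not depend on the weights.** If all activations lie in $[-A,A]$, then $\alpha_{i,j}\le e^{2A}/(i+1)$. This is the dispersion studied by Veličković et al. (2024). It holds equally for NoPE and becomes vacuous at any given length once the weights are scaled up, so it cannot separate the two encodings. Theorem 3.1 holds even when the weights are chosen after $N$ and $\epsilon$, whereas NoPE then succeeds by Proposition 4.2.

### B.2 Limitations

Like the original theorem, our results concern one head whose input embeddings are rearranged. In a deeper layer, rearranging the prompt can also change those embeddings.

For $d>2$, we do not claim that $D$ is optimal. With $d=256$ and $\theta=10{,}000$, Proposition 4.2 permits robust attention up to about $29{,}000$ tokens, while Theorem 4.1 rules it out from about $422{,}000$ tokens.

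Finally, the positive result of Barbero et al. on positional heads (their Theorem 5.3) is already a direct construction, and we do not claim to simplify it.
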